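\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Sharp Convergence Rates of Block Coordinate Descent for Tikhonov Regularized Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Brand train ReLU networks by block coordinate descent (BCD) on a lifted multi-convex objective, and state R-linear convergence to a stationary point for summable relaxation parameters $\theta_t$. Later analyses of this model obtain a linear rate only by assuming that its Kurdyka--{\L}ojasiewicz exponent is $1/2$. We prove that this exponent holds at every stationary point, for all inputs, widths and depths, and for almost all labels, pre-activation offsets and norm bounds. Weight decay is not needed, and networks with one hidden layer need no offsets. For non-summable $\theta_t$ bounded away from one, the unmodified algorithm then converges from every non-stationary initial point with error $\exp(-\Theta(\theta_1+\dots+\theta_t))$. In particular, a constant $\theta_t$ gives an R-linear rate. We also show that summable schedules stop short of stationarity, and that without offsets the linear rate can fail on an open set of data and initial points.
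\end{abstract}

\section{Introduction}
A deep neural network (DNN) can be trained without back propagation by treating the outputs of its hidden layers as variables and penalizing the violation of the layer equations. For the rectified linear unit (ReLU), Zhang \& Brand \cite{zb} obtained in this way a Tikhonov regularized objective that is convex in each of three blocks. Their block coordinate descent (BCD) algorithm solves a proximal sub-problem for each block and moves a fraction $\theta_t$ of the way to its solution.

Theorem 1 of \cite{zb} states that the iterates converge R-linearly to a stationary point if $\sum_{k\ge t}\theta_k/(1-\theta_k)\to0$. Its proof shows that the steps are summable. However, the steps are short because $\theta_t$ is small, whether or not the iterates are near a stationary point, and we will see that the statement is false. Later work \cite{lau,zeng,xbx} proves convergence of related algorithms through the Kurdyka--{\L}ojasiewicz (KL) inequality, with rates that depend on an undetermined exponent. It leaves open when the linear rate actually holds.

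{\bf Contributions:} Let $T_t=\theta_1+\dots+\theta_t$.
\begin{enumerate}
\item We prove that the lifted objective has KL exponent $1/2$ at \emph{all} stationary points, for almost all labels, offsets and norm bounds (Thm.~\ref{thm:kl}). This includes saddle points, non-isolated points, and points without strict complementarity.
\item For these instances we prove that the algorithm of \cite{zb} converges globally with error $O(e^{-\alpha T_t})$, with a matching lower bound up to the constant $\alpha$ (Thm.~\ref{thm:main}). For constant $\theta_t$, at most $O(\log(1/\epsilon))$ iterates have stationarity gap above $\epsilon$, uniformly over the initial points in a sublevel set. The usual descent argument gives $O(1/\epsilon)$.
\item For every instance with a smooth loss, and $\sup_t\theta_t<1$, we prove that a run started at a non-stationary point approaches the stationary set if and only if $T_t\to\infty$ (Cor.~\ref{cor:schedule}).
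\end{enumerate}

An offset is a fixed vector added to the pre-activation of one sample in one layer. The offsets can be arbitrarily small random numbers. They are unnecessary with one hidden layer, and in several deep architectures they are supplied by skip connections (Cor.~\ref{cor:models}). We do not prove a linear rate for every deep network without offsets, and Prop.~\ref{prop:slow} shows that such a statement would be false even for almost all data and initial points.

The proof uses a feature of lifting: at any depth, each residual is a polynomial of degree at most two. Once the multipliers of the residuals are fixed, the equation for a critical point is therefore \emph{linear}. Together with Sard's theorem, this forces every null direction of the Hessian to be tangent to a manifold of critical points.

\subsection{Related Work}
{\bf (1) Assumed vs.\ Proved Linear Rates:}
The KL analysis of alternating methods is due to Attouch et al.\ \cite{abrs} and Xu \& Yin \cite{xy}. Lau et al.\ \cite{lau} and Zeng et al.\ \cite{zeng} applied it to DNNs. The framework of \cite{zeng} includes the lifted ReLU model, and yields convergence to a critical point with an $O(1/t)$ bound on the averaged squared subgradients. Closest to our result, Xu, Bao \& Xing \cite{xbx} prove a local R-linear rate for the objective values \emph{if} the exponent is at most $1/2$, or if a stronger decrease condition holds. Further rates in terms of the exponent appear in \cite{bento}, and rules for computing exponents in \cite{lp,jo}. Akiyama \cite{aki} reaches global minima with a different objective and algorithm, for linearly independent inputs and a prescribed initialization. That result and ours do not imply each other.

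{\bf (2) Morse vs.\ Morse--Bott:}
A generic linear term added to the objective \cite{sr,dil}, or a generic weight decay coefficient for each parameter \cite{bcl}, makes critical points nondegenerate and hence isolated. We borrow the use of Sard's theorem from this literature, but generic labels cannot isolate critical points. For example, with one hidden layer and weight decay, a unit at a stationary point can be split into two copies scaled by $\cos\phi$ and $\sin\phi$, which gives an arc of stationary points of the wider network. We prove the Morse--Bott property instead (Lemma~\ref{lem:mb}), a step that is new to our knowledge. That this property implies exponent $1/2$ is well known \cite{feehan}. Our reduction to faces is a simple case of the projection formula of \cite{bdls}.

{\bf (3) Summable vs.\ Non-summable Steps:}
Stationarity of cluster points is classical for non-summable steps \cite{bt,psca} and for exact two-block minimization \cite{gs}. Parts 1 and 4 of Thm.~\ref{thm:main} adapt these arguments and those of \cite{abrs} to arbitrary schedules in $[0,1]$, using the gap function of Karimi et al.\ \cite{kns}. Our lower bound quantifies the fact that damping makes a proximal map invertible, which Davis \& Drusvyatskiy \cite{dd} used to study saddle points.

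\section{Tikhonov Regularized Networks}
\subsection{Problem Setup}
{\bf Key Notations:} The training set consists of finitely many pairs $(x_i,y_i)$. The vector $u_{i,n}\in\R^{d_n}$ is the feature of sample $i$ in layer $n\in\{1,\dots,N\}$, and $u_{i,0}=x_i$. We collect the hidden features in $u$, the output weights in $V$, and the trainable hidden weights in $W$. We write $z=(z_1,z_2,z_3)=(u,V,W)$ and $\cZ=\cZ_1\times\cZ_2\times\cZ_3=\cU\times\cV\times\cW$. The blocks other than $z_b$ are denoted by $z_{-b}$. All norms are Euclidean, and ``almost all'' refers to Lebesgue measure.

{\bf Network Architectures:} Layer $n$ reads the layers in a set $\mathcal M_n\subseteq\{0,\dots,n-1\}$ through matrices $W_{n,m}$. Each matrix is either trainable or frozen, an identity skip connection being an example of the latter. Let $\cB\subseteq\{2,\dots,N\}$ be the set of layers that read some \emph{hidden} layer through a \emph{trainable} matrix.

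\subsection{The Lifted Objective}
We minimize over $\cZ$ the function
\begin{equation}\label{eq:f}
f(z)=\sum_i\ell(y_i,Vu_{i,N})+\sum_{i,n}\frac{\gamma_n}{2}\Big\|u_{i,n}-\sum_{m\in\mathcal M_n}W_{n,m}u_{i,m}-\xi_{i,n}\Big\|^2+\frac\lambda2\big(\|V\|^2+\|W\|^2\big).
\end{equation}
Here $\gamma_n>0$ and $\lambda\ge0$. The offsets $\xi_{i,n}$ are constants, and they are zero for $n\notin\cB$. They may be viewed as a single draw of the noise in a noisy ReLU \cite{nh}. With $\xi=0$, $\lambda=0$ and $\cU$ the nonnegative orthant, Eq.~\ref{eq:f} is the objective of \cite{zb}.

Let $N_\cZ(z)$ be the normal cone of the convex set $\cZ$, and put
\[
\sigma(z)=\dist\big(0,\nabla f(z)+N_\cZ(z)\big).
\]
A point $z\in\cZ$ is \emph{stationary} if $\sigma(z)=0$.

\section{Block Coordinate Descent Algorithm}
\subsection{Training}
We study Algorithm 1 of \cite{zb} with its updates unchanged, and allow any schedule.

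\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
{\bf Algorithm 1} (Zhang \& Brand). Choose $z^{(0)}\in\cZ$ and $\theta_t\in[0,1]$, and put $\tau_t=(1-\theta_t)^2$. For $t=1,2,\dots$, start from $z=z^{(t-1)}$ and perform, for $b=1,2,3$ in turn,
\[
z_b^*\in\arg\min_{\zeta\in\cZ_b}\ f(\zeta,z_{-b})+\frac{\tau_t}{2}\|\zeta-z_b\|^2,\qquad z_b\leftarrow z_b+\theta_t(z_b^*-z_b).
\]
The resulting point is $z^{(t)}$.
\end{minipage}}
\end{center}
The choice $\theta_t=1$ is plain alternating minimization. In that case any minimizer may be selected.

\subsection{A Demonstration with Two Hidden Layers}
The following network with a shared weight shows why offsets appear in Eq.~\ref{eq:f}. Take one sample, two hidden layers of width one, $\cU=[0,\infty)^2$, $\cV=[1,2]$ and $\cW=\{(W_{1,0},W_{2,1})=(w,-w):0\le w\le1\}$. With the squared loss, $\gamma_n=1$, $\lambda=0$ and $\xi=0$,
\[
f=\tfrac12(Vu_2-y)^2+\tfrac12(u_1-wx)^2+\tfrac12(u_2+wu_1)^2 .
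\]

\begin{prop}\label{prop:slow}
Let $x>1$ and $y<-1$, and start with $0<u_1<x$, $0\le u_2<1/4$ and $w>0$. There is $c>0$ such that, for every schedule, $z^{(t)}$ has distance at least $c(1+T_t)^{-1/2}\ge c(1+t)^{-1/2}$ from every stationary point.
\end{prop}
\begin{proof}
Put $a=u_1/x$. Since $\partial f/\partial u_2>1$ on $\cZ$, a stationary point has $u_2=0$. It then satisfies $a=w/(1+w^2)$ and $w=a/(1+a^2)\le a$, so $w=0$.

Consider an iteration that starts with $a,w\in[m,1]$ and $u_2\le1/4$, where $0<m\le1/4$. A plus sign marks updated values. The $u$-sub-problem is increasing in $u_2$, so $u_2^*=0$ and $u_2^+=(1-\theta)u_2$. Since $s/(1+s^2)$ increases on $[0,1]$,
\[
1\ge a^*=\frac{w+\tau a}{1+w^2+\tau}\ge\frac m{1+m^2},\qquad\text{and so}\qquad 1\ge a^+\ge m':=m(1-\theta m^2).
\]
In the same way, using $x>1$,
\[
1\ge w^*=\frac{x^2a^+-xa^+u_2^++2\tau w}{x^2(1+(a^+)^2)+2\tau}\ge\frac{(1-u_2^+)m'}{1+m'^2}\ge m'(1-u_2^+-m^2).
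\]
Hence $a^+,w^+\in[m(1-\theta(u_2^++2m^2)),1]$.

By induction $w^{(t)}\ge m_t$, where $m_0=\min\{a^{(0)},w^{(0)},1/4\}$ and
$m_t=m_{t-1}(1-\theta_t(u_2^{(t)}+2m_{t-1}^2))$. As $(1-s)^{-2}\le1+6s$ on $[0,1/2]$,
\[
m_t^{-2}\le(1+6\theta_tu_2^{(t)})\,m_{t-1}^{-2}+12\theta_t .
\]
Finally $\sum_t\theta_tu_2^{(t)}\le\sum_t(u_2^{(t-1)}-u_2^{(t)})\le1/4$, so $m_t^{-2}\le e^{3/2}(m_0^{-2}+12T_t)$.
\end{proof}

\section{Convergence Analysis}
\subsection{Preliminaries}
Manifolds are $C^\infty$ and without boundary. A value is \emph{regular} for a map if the derivative is onto at each of its preimages.

\begin{defi}[R-linear Convergence]
A sequence converges \emph{R-linearly} to $z^{(\infty)}$ if $\|z^{(t)}-z^{(\infty)}\|=O(\omega^t)$ for some $\omega\in(0,1)$.
\end{defi}

\begin{defi}[KL Exponent \cite{abrs,lp}]
Let $1\le p<2$. The function $f$ has \emph{KL exponent} $p/2$ at $\bar z\in\cZ$ if, for some $C$ and all $z\in\cZ$ near $\bar z$,
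\begin{equation}\label{eq:kl}
|f(z)-f(\bar z)|^p\le C\sigma(z)^2 .
\end{equation}
\end{defi}

We use three published results.

\begin{lemma}[{\L}ojasiewicz Inequality {\cite[Thm.~3.1]{bdl}}]\label{lem:loj}
If $f$ is real analytic and $\cZ$ is closed, convex and semialgebraic, then Eq.~\ref{eq:kl} holds at each stationary point for some $p\in[1,2)$.
\end{lemma}

\begin{lemma}[Semialgebraic Decomposition {\cite[Sec.~2.9]{bcr}}]\label{lem:strat}
A semialgebraic set is a finite disjoint union of $C^\infty$ submanifolds.
\end{lemma}

\begin{lemma}[Parametric Sard Theorem {\cite[Ch.~2]{gp}}]\label{lem:sard}
Let $M$ be a manifold, $\Omega$ an open subset of a Euclidean space, and $\Phi:M\times\Omega\to\R^k$ a $C^\infty$ submersion. For almost all $a\in\Omega$, zero is a regular value of $\Phi(\cdot,a)$.
\end{lemma}

\subsection{Theoretical Results}
\begin{defi}[Assumptions on Eq.~\ref{eq:f}]
We always assume {\rm(A)}, and we assume {\rm(B)} where stated.
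\begin{itemize}
\item[\rm(A)] Each $\ell(y_i,\cdot)$ is convex, bounded below, and has a locally Lipschitz gradient. The sets $\cU,\cV,\cW$ are nonempty, closed and convex. Either $\lambda>0$, or $\cV$ and $\cW$ are bounded.
\item[\rm(B)] We have $\ell(y,o)=\tilde\ell(y,Ao)$ for a fixed matrix $A$ with $k$ rows. The function $\tilde\ell(y,s)$ is $C^\infty$ on $\mathcal Y\times\R^k$, with $\mathcal Y\subseteq\R^k$ open, and $\partial_y\nabla_s\tilde\ell$ is everywhere invertible. Moreover,
\begin{equation}\label{eq:Z}
\cZ=\{z\in P:\ c_j(z)\le\rho_j,\ j=1,\dots,l\},
\end{equation}
where $P$ is a polyhedron, $l\ge0$, and the $c_j$ are convex quadratics.
\end{itemize}
\end{defi}

The squared loss satisfies (B). So does the softmax cross-entropy: $A$ subtracts the last logit from the others, $\tilde\ell(y,s)=\log(1+\sum_je^{s_j})-\ip ys$, and $\mathcal Y$ is the open simplex. Eq.~\ref{eq:Z} with $l=0$ covers the orthant, boxes, weight sharing, and the row-wise $\ell_1$ balls used for sparse networks in \cite{zb}. Frobenius balls and row-wise $\ell_2$ balls use $l>0$.

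\paragraph{Geometry of the objective.}
Consider a family of functions on a Euclidean space $E$,
\begin{equation}\label{eq:F}
F_a(z)=q(z)+\psi(r(z),a),\qquad a\in\Omega .
\end{equation}
Here $q:E\to\R$ and $r:E\to\R^m$ are polynomial maps of degree at most two, $\Omega\subseteq\R^m$ is open, and $\psi(s,a)$ is a $C^\infty$ function on $\R^m\times\Omega$ with $\partial_a\nabla_s\psi$ everywhere invertible.

\begin{lemma}[Generic Morse--Bott Property]\label{lem:mb}
Let $c:E\to\R^l$ have degree at most two. For almost all $(a,\rho)\in\Omega\times\R^l$, the set $M=c^{-1}(\rho)$ is a manifold, and each critical point $\bar z$ of $F_a|_M$ lies on a manifold of critical points whose tangent space at $\bar z$ contains the kernel of the Hessian of $F_a|_M$. Consequently, near every $\bar z\in M$ there is a constant $C$ with
\begin{equation}\label{eq:mb}
|F_a(z)-F_a(\bar z)|\le C\|\nabla(F_a|_M)(z)\|^2,\qquad z\in M .
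\end{equation}
\end{lemma}
\begin{proof}
1.\ \emph{The multiplier equation is linear.} Put $g=(r,c)$. For $\eta=(\eta_r,\eta_c)\in\R^{m+l}$ we have
\[
\nabla q(z)+Dg(z)^T\eta=H(\eta)z+h(\eta),
\]
where $H$ and $h$ are affine in $\eta$, and $H(\eta)$ is symmetric. For each $j$, the set of $\eta$ with $\rank H(\eta)=\rank[H(\eta),h(\eta)]=j$ is semialgebraic. Split these sets into finitely many manifolds $\Lambda$ by Lemma~\ref{lem:strat}, and define
\[
\Gamma_\Lambda=\{(z,\eta)\in E\times\Lambda:\ H(\eta)z+h(\eta)=0\}.
\]
These sets cover all solutions of $H(\eta)z+h(\eta)=0$, and they do not depend on $(a,\rho)$.

The rank of $H$ is constant on $\Lambda$. So the pseudo-inverse $H^\dagger$ is smooth on $\Lambda$, and the spaces $\ker H(\eta)$ form a smooth vector bundle. The set $\Gamma_\Lambda$ is this bundle translated by $-H^\dagger h$, and is therefore a manifold. At each of its points:
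\begin{itemize}
\item[(i)] every tangent vector $(v',\eta')$ satisfies $Hv'+Dg^T\eta'=0$;
\item[(ii)] if $Hv=0$, then $(v,0)$ is a tangent vector.
\end{itemize}
Property (i) follows by differentiation. Property (ii) holds because the whole line $(z+sv,\eta)$ lies in $\Gamma_\Lambda$.

2.\ \emph{Choice of the parameters.} Define on $\Gamma_\Lambda\times\Omega\times\R^l$ the map
\[
\Phi(z,\eta;a,\rho)=\big(\eta_r-\nabla_s\psi(r(z),a),\ c(z)-\rho\big).
\]
Its derivative in $(a,\rho)$ is invertible. By Lemma~\ref{lem:sard}, for almost all $(a,\rho)$, zero is a regular value of $\Phi(\cdot\,;a,\rho)$ on every $\Gamma_\Lambda$, and $\rho$ is a regular value of $c$. Fix such a pair. Then $M$ is a manifold, and so is the zero set $\Sigma_\Lambda$ of $\Phi$ in $\Gamma_\Lambda$. By the Lagrange multiplier rule, $z$ is critical for $F_a|_M$ exactly when $(z,\eta)\in\Sigma_\Lambda$ for some $\eta$ and $\Lambda$.

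Fix $(\bar z,\bar\eta)\in\Sigma_\Lambda$, evaluate all derivatives there, and put $B=\nabla_s^2\psi$. Regularity says that
\begin{equation}\label{eq:onto}
(v',\eta')\mapsto\big(\eta_r'-B\,Dr\,v',\ Dc\,v'\big)
\end{equation}
maps the tangent space of $\Gamma_\Lambda$ onto $\R^{m+l}$. Its kernel is the tangent space of $\Sigma_\Lambda$.

If $(0,\eta')$ is tangent to $\Sigma_\Lambda$, then $\eta_r'=0$. Property (i) gives $Dc^T\eta_c'=0$, so $\eta'=0$. Thus $(z,\eta)\mapsto z$ is an immersion of $\Sigma_\Lambda$ at $(\bar z,\bar\eta)$. It carries a small neighborhood onto a submanifold $M_0\subseteq M$ of critical points.

3.\ \emph{The kernel is tangent to $M_0$.} The Hessian of $F_a|_M$ at $\bar z$ is the form $H+Dr^TB\,Dr$ restricted to $\ker Dc$. If $v$ is in its kernel, then for some $\nu\in\R^l$,
\begin{equation}\label{eq:ker}
Dc\,v=0,\qquad Hv+Dr^TB\,Dr\,v+Dc^T\nu=0 .
\end{equation}
Let $(v',\eta')$ be tangent to $\Gamma_\Lambda$. By (i), the symmetry of $H$, and Eq.~\ref{eq:ker},
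\[
\ip{Dr\,v}{\eta_r'}=-\ip v{Hv'}=-\ip{Hv}{v'}=\ip{Dr\,v}{B\,Dr\,v'}+\ip\nu{Dc\,v'} .
\]
So $(Dr\,v,-\nu)$ is orthogonal to the range of the map in Eq.~\ref{eq:onto}. That map is onto, hence $Dr\,v=0$ and $\nu=0$. Now Eq.~\ref{eq:ker} gives $Hv=0$, and by (ii) the vector $(v,0)$ is tangent to $\Gamma_\Lambda$. It is also annihilated by Eq.~\ref{eq:onto}, so it is tangent to $\Sigma_\Lambda$. Therefore $v$ is tangent to $M_0$.

4.\ \emph{The inequality.} Take coordinates $(s,w)$ on $M$, centered at $\bar z$, in which $M_0=\{w=0\}$. Near the origin, $\nabla F_a(s,0)=0$ and $F_a(s,0)=F_a(\bar z)$. By step 3, $\nabla_w^2F_a(0,0)$ is invertible. Taylor's formula in $w$ gives
\[
|F_a(s,w)-F_a(\bar z)|\le C_1\|w\|^2,\qquad\|w\|\le C_2\|\nabla_wF_a(s,w)\|
\]
near the origin. This proves Eq.~\ref{eq:mb} at critical points. Near any other point the gradient is bounded away from zero, and Eq.~\ref{eq:mb} is immediate.
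\end{proof}

\begin{thm}\label{thm:kl}
Let $F_a$ be as in Eq.~\ref{eq:F} and $\cZ$ as in Eq.~\ref{eq:Z}. For almost all $(a,\rho)$, the function $F_a$ has KL exponent $1/2$ at every point of $\cZ$.

In particular, assume {\rm(B)} and fix any architecture, inputs $x_i$, and constants $\gamma_n,\lambda$. For almost all $(y,\xi,\rho)$, where $\xi=(\xi_{i,n})_{i,\,n\in\cB}$, the objective $f$ has KL exponent $1/2$ at every point of $\cZ$.
\end{thm}
\begin{proof}
For each nonempty face $G$ of $P$ and each $J\subseteq\{1,\dots,l\}$, apply Lemma~\ref{lem:mb} on the affine hull of $G$ to
\[
M_{G,J}=\{z\in\operatorname{aff}G:\ c_j(z)=\rho_j\text{ for }j\in J\}.
\]
Discard the finitely many exceptional null sets, and fix $\bar z\in\cZ$.

Given $z\in\cZ$, let $G$ be the face containing $z$ in its relative interior, and let $J$ index the quadratic constraints active at $z$. A neighborhood of $z$ in $M_{G,J}$ lies in $\cZ$. Hence $N_\cZ(z)$ is orthogonal to the tangent space of $M_{G,J}$ at $z$, and
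\[
\|\nabla(F_a|_{M_{G,J}})(z)\|\le\dist\big(0,\nabla F_a(z)+N_\cZ(z)\big).
\]
The sets $M_{G,J}$ are closed and finite in number. So if $z$ is close enough to $\bar z$, its set $M_{G,J}$ contains $\bar z$, and Eq.~\ref{eq:mb} proves the first claim.

For the second claim, let $r(z)$ list the vectors $s_i=AVu_{i,N}$ and, for $n\in\cB$, the vectors $s_{i,n}=u_{i,n}-\sum_mW_{n,m}u_{i,m}$. Put $a=(y,\xi)$ and
\[
\psi(s,a)=\sum_i\tilde\ell(y_i,s_i)+\sum_i\sum_{n\in\cB}\frac{\gamma_n}2\|s_{i,n}-\xi_{i,n}\|^2 .
\]
The mixed derivative of $\psi$ is block diagonal with invertible blocks. The residuals of the layers outside $\cB$ are affine in $z$, so the remaining terms of $f$ form a quadratic $q$.
\end{proof}

We call an instance \emph{generic} if it satisfies (B) and $(y,\xi,\rho)$ lies outside the null set of Thm.~\ref{thm:kl}. This notion does not involve the initial point or the schedule. Prescribed labels, such as one-hot vectors, may be exceptional. Any perturbation of $(y,\xi,\rho)$ with a density, however small, is generic with probability one.

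\paragraph{Estimates for one iteration.}
Fix a level $\bar f\ge f(z^{(0)})$ and let $K=\{z\in\cZ:f(z)\le\bar f\}$. By (A), the weights and the residuals are bounded on $K$. The features are then bounded by induction on the layer, so $K$ is compact. Let $\cS$ be the set of stationary points in $K$. It is compact and contains the minimizers of $f$.

The linear part of the map from $u$ to the layer residuals is block triangular with identity diagonal blocks. Its inverse is therefore bounded on bounded sets of weights. So there is $\mu>0$ such that $f(\cdot,V,W)$ is $\mu$-strongly convex for all weights occurring in $K$.

Let $K'$ be a product of three closed balls containing every point within distance one of $K$. Choose $L\ge\max_K\|\nabla f\|$ such that $\nabla f$ is $(L-1)$-Lipschitz on $K'$. For $z\in K$, define the \emph{stationarity gap}
\[
\Delta(z)=\sum_{b=1}^3\Delta_b(z),\qquad\Delta_b(z)=\max_{d\in\cZ_b-z_b}\Big\{-\ip{\nabla_bf(z)}d-\frac L2\|d\|^2\Big\}.
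\]
The maxima are attained at the blocks of $\hat z-z$, where $\hat z\in K'$ is the projection of $z-\nabla f(z)/L$ onto $\cZ$. Strong concavity gives
\begin{equation}\label{eq:gap}
\Delta(z)\ge\frac L2\|\hat z-z\|^2 .
\end{equation}
Both sides vanish exactly on $\cS$. We write $f_t=f(z^{(t)})$.

\begin{lemma}[Descent]\label{lem:descent}
All iterates lie in $K$, and $\|z^{(t)}-z^{(t-1)}\|\le3\theta_t\operatorname{diam}K$. With $c_0=(2+2L/\mu)^{-1}$,
\begin{gather}
f_{t-1}-f_t\ge c_0\theta_t\Delta(z^{(t-1)}),\label{eq:descent}\\
\frac\mu2\|u^{(t)}-u^{(t-1)}\|^2+\Big(\tau_t+\frac\lambda2\Big)\sum_{b=2}^3\|z_b^{(t)}-z_b^{(t-1)}\|^2\le\theta_t(f_{t-1}-f_t).\label{eq:step}
\end{gather}
\end{lemma}
\begin{proof}
Suppose that $z=z^{[0]}=z^{(t-1)}\in K$, and let $z^{[b]}$ be the point after block $b$ is updated. Put $\delta_b=f(z^{[b-1]})-f(z_b^*,z^{[b-1]}_{-b})$. Strong convexity of the sub-problems, with modulus possibly zero, gives
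\[
\delta_1\ge\frac\mu2\|z_1^*-z_1\|^2,\qquad\delta_b\ge\Big(\tau_t+\frac\lambda2\Big)\|z_b^*-z_b\|^2\quad(b=2,3).
\]
Convexity in block $b$ gives $f(z^{[b-1]})-f(z^{[b]})\ge\theta_t\delta_b$. Thus the points $z^{[b]}$ and $(z_b^*,z_{-b}^{[b-1]})$ lie in $K$. The first assertions and Eq.~\ref{eq:step} follow.

Compare $z_b^*$ with the point attaining $\Delta_b(z^{[b-1]})$. Since $\tau_t\le1$ and $\nabla f$ is $(L-1)$-Lipschitz, we obtain $\delta_b\ge\Delta_b(z^{[b-1]})$.

It remains to move these gaps back to $z$. Let $D_b(g)$ be the maximum defining $\Delta_b(z)$ with $g$ in place of the gradient, and let $d$ attain it. Testing $D_b(g')$ with $d/2$ gives
\[
D_b(g')\ge\frac12D_b(g)+\frac L8\|d\|^2-\frac12\|g-g'\|\|d\|\ge\frac12D_b(g)-\frac{\|g-g'\|^2}{2L}.
\]
The gradient in $W$ does not involve $V$, so $\nabla_bf(z^{[b-1]})=\nabla_bf(z^{[1]})$ for $b=2,3$. Therefore
\[
\Delta(z)\le\delta_1+2\delta_2+2\delta_3+L\|z^{[1]}-z\|^2\le(2+2L/\mu)(\delta_1+\delta_2+\delta_3),
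\]
which proves Eq.~\ref{eq:descent}.
\end{proof}

\begin{lemma}[Limited Progress]\label{lem:lower}
For each $\bar\theta<1$ there is $\beta>0$ such that, whenever $\theta_t\le\bar\theta$ and $\bar z\in\cS$,
\[
\|z^{(t)}-\bar z\|\ge e^{-\beta\theta_t}\|z^{(t-1)}-\bar z\| .
\]
\end{lemma}
\begin{proof}
Consider the update of block $b$ from $z$ to $z^+$, and drop the index $t$. Put $d=z_b-\bar z_b$, $d^*=z_b^*-\bar z_b$ and $R=\|z_{-b}-\bar z_{-b}\|$. Optimality of $z_b^*$, convexity in block $b$, and stationarity of $\bar z$ give, in turn,
\[
\tau\ip{d-d^*}{d^*}\ge\ip{\nabla_bf(z_b^*,z_{-b})}{d^*}\ge\ip{\nabla_bf(\bar z_b,z_{-b})}{d^*}\ge-LR\|d^*\| .
\]
Hence $\ip d{d^*}\ge\|d^*\|^2-LR\|d^*\|/\tau\ge-L^2R^2/(4\tau^2)$. Since $z_b^+-\bar z_b=(1-\theta)d+\theta d^*$,
\[
\|z_b^+-\bar z_b\|^2\ge(1-\theta)^2\|d\|^2-\frac{\theta L^2R^2}{2(1-\theta)^3}.
\]
The other blocks do not move, so
\[
\|z-\bar z\|^2\le\frac1{(1-\theta)^2}\Big(1+\frac{\theta L^2}{2(1-\theta)^3}\Big)\|z^+-\bar z\|^2 .
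\]
Apply this to the three blocks and use $(1-\theta)^{-1}\le e^{\theta/(1-\bar\theta)}$. The claim holds with $\beta=3/(1-\bar\theta)+L^2/(1-\bar\theta)^3$.
\end{proof}

\begin{lemma}[Gap Inequality]\label{lem:global}
Suppose that $f$ has a KL exponent at each point of $\cS$. Then $f(\cS)$ is finite, and there are $p\in[1,2)$ and $\kappa\in(0,1]$ such that
\[
\Delta(z)\ge\kappa\,\dist\big(f(z),f(\cS)\big)^p\qquad\text{for all }z\in K .
\]
If all the exponents are $1/2$, then one can take $p=1$.
\end{lemma}
\begin{proof}
Cover $\cS$ by finitely many open neighborhoods on which Eq.~\ref{eq:kl} holds. The stationary points in one neighborhood share one value, so $f(\cS)$ is finite. On the rest of $K$, the lower semicontinuous function $\sigma$ is bounded away from zero. Let $p$ be the largest of the finitely many powers. As $f$ is bounded on $K$, we get $\dist(f(z),f(\cS))^p\le C\sigma(z)^2$ throughout $K$.

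Now let $z\in K$. The Lipschitz bound and Eq.~\ref{eq:gap} give
\[
0\le f(z)-f(\hat z)\le\Delta(z)+L\|\hat z-z\|^2\le3\Delta(z),
\]
so $\hat z\in K$. Also $-\nabla f(z)-L(\hat z-z)\in N_\cZ(\hat z)$, so $\sigma(\hat z)^2\le4L^2\|\hat z-z\|^2\le8L\Delta(z)$. Thus
\[
\dist\big(f(z),f(\cS)\big)\le3\Delta(z)+\big(8CL\Delta(z)\big)^{1/p}.
\]
The claim follows because $\Delta$ is bounded on $K$.
\end{proof}

\paragraph{Convergence of the algorithm.}
Call a run \emph{damped} if $\lambda>0$ or $\limsup_t\theta_t<1$. Let $f_\infty=\lim_tf_t$.

\begin{thm}\label{thm:main}
Assume {\rm(A)}, and run Alg.~1 from any $z^{(0)}\in K$ with any $\theta_t\in[0,1]$.
\begin{enumerate}
\item If $T_t\to\infty$, then $\dist(z^{(t)},\cS)\to0$.
\item If $\theta_t\le\bar\theta<1$ for all $t>t_0$, then
\[
\dist(z^{(t)},\cS)\ge e^{-\beta(T_t-T_{t_0})}\dist(z^{(t_0)},\cS)\qquad\text{for }t\ge t_0 .
\]
\item Let the instance be generic. There are $\alpha,C_0>0$, depending only on the instance and on $\bar f$, such that
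\begin{equation}\label{eq:count}
\sum_{t:\ \Delta(z^{(t-1)})>\epsilon}\theta_t\le C_0\log(1/\epsilon)\qquad\text{for }0<\epsilon\le1/2 .
\end{equation}
If $T_t\to\infty$, then the features converge, and
\[
f_t-f_\infty=O(e^{-2\alpha T_t}),\qquad\|u^{(t)}-u^{(\infty)}\|=O(e^{-\alpha T_t}).
\]
If the run is also damped, then $z^{(t)}$ converges to a stationary point, and
\[
\|z^{(t)}-z^{(\infty)}\|=O(e^{-\alpha T_t}).
\]
\item Without genericity, suppose that each $\ell(y_i,\cdot)$ is real analytic and $\cZ$ is semialgebraic. Then the three convergence statements of part 3 hold with each rate replaced by $O(T_t^{-\chi})$ for some $\chi>0$.
\end{enumerate}
The constants implicit in $O(\cdot)$ may depend on the run.
\end{thm}
\begin{proof}
1.\ The function $G(z)=\|\hat z-z\|$ is Lipschitz on $K$ and vanishes exactly on $\cS$. Put $G_t=G(z^{(t)})$. By Lemma~\ref{lem:descent} and Eq.~\ref{eq:gap},
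\[
\sum_t\theta_tG_{t-1}^2<\infty,\qquad|G_t-G_{t-1}|\le C\theta_t .
\]
Hence $\liminf_tG_t=0$. Suppose that $G_t\ge2\epsilon$, and let $s>t$ be the first index with $G_s<\epsilon$. Then $\sum_{k=t+1}^s\theta_k\ge\epsilon/C$, and so $\sum_{k=t+1}^s\theta_kG_{k-1}^2\ge\epsilon^3/C$. This is impossible for large $t$. Thus $G_t\to0$, and compactness of $K$ gives the claim.

2.\ Iterate Lemma~\ref{lem:lower} and minimize over $\bar z\in\cS$.

3.\ By Thm.~\ref{thm:kl}, Lemma~\ref{lem:global} applies with $p=1$. The function $\varphi(s)=\max\{\epsilon,\kappa\dist(s,f(\cS))\}$ is $1$-Lipschitz. If $\Delta(z^{(t-1)})>\epsilon$, then Eq.~\ref{eq:descent} shows that $[f_t,f_{t-1}]$ contains the interval of length $c_0\theta_t\varphi(f_{t-1})$ ending at $f_{t-1}$. On that interval $\varphi\le2\varphi(f_{t-1})$. Summing over these $t$,
\[
\frac{c_0}2\sum_{t:\ \Delta(z^{(t-1)})>\epsilon}\theta_t\le\int_{\min_Kf}^{\bar f}\frac{ds}{\varphi(s)}\le2\,|f(\cS)|\int_0^{\bar f-\min_Kf}\frac{ds}{\max\{\epsilon,\kappa s\}} .
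\]
This proves Eq.~\ref{eq:count}.

Now let $T_t\to\infty$ and put $e_t=f_t-f_\infty$. We keep $p$ general for use in part 4. By part 1, $f_\infty\in f(\cS)$. Since this set is finite, $\dist(f_t,f(\cS))=e_t$ for large $t$. For such $t$,
\begin{equation}\label{eq:rec}
e_{t-1}-e_t\ge c_0\kappa\,\theta_t\,e_{t-1}^p .
\end{equation}
For $p=1$ this gives $e_t=O(e^{-2\alpha T_t})$ with $\alpha=c_0\kappa/2$.

If $e_{t-1}>0$, then Eq.~\ref{eq:rec} and the concavity of $s^{1-p/2}$ give
\[
\sqrt{\theta_t(e_{t-1}-e_t)}\le\frac{e_{t-1}-e_t}{\sqrt{c_0\kappa}\,e_{t-1}^{p/2}}\le\frac{e_{t-1}^{1-p/2}-e_t^{1-p/2}}{(1-p/2)\sqrt{c_0\kappa}} .
\]
If $e_{t-1}=0$, the two outer expressions vanish. By Eq.~\ref{eq:step} and telescoping,
\begin{equation}\label{eq:length}
\sum_{k>t}\|u^{(k)}-u^{(k-1)}\|=O\big(e_t^{1-p/2}\big).
\end{equation}
In a damped run, $\tau_k+\lambda/2$ is bounded away from zero for large $k$, so Eq.~\ref{eq:length} also holds with $z$ in place of $u$. The limit is stationary by part 1. Setting $p=1$ gives the stated rates.

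4.\ By Lemma~\ref{lem:loj}, Lemma~\ref{lem:global} applies with some $p\in[1,2)$. So Eqs.~\ref{eq:rec} and \ref{eq:length} hold. If $p=1$, or if $e_t$ is eventually zero, we are done. Otherwise, for large $t$,
\[
e_t^{1-p}-e_{t-1}^{1-p}\ge(p-1)e_{t-1}^{-p}(e_{t-1}-e_t)\ge(p-1)c_0\kappa\,\theta_t .
\]
Hence $e_t=O(T_t^{-1/(p-1)})$, and Eq.~\ref{eq:length} gives the rates for the iterates.
\end{proof}

\begin{cor}[Choice of the Schedule]\label{cor:schedule}
Assume {\rm(A)}, let $\sup_t\theta_t<1$, and let $z^{(0)}$ be non-stationary.
\begin{enumerate}
\item If $\sum_t\theta_t<\infty$, then $z^{(t)}$ converges to a point that is not stationary.
\item If $\sum_t\theta_t=\infty$ and the instance is generic, then $z^{(t)}$ converges to a stationary point and
\[
\log\frac1{\|z^{(t)}-z^{(\infty)}\|}=\Theta(T_t).
\]
The convergence is R-linear if and only if $\liminf_tT_t/t>0$.
\end{enumerate}
\end{cor}
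\begin{proof}
In the first case the steps are summable by Lemma~\ref{lem:descent}, while the distance to $\cS$ is bounded away from zero by part 2 of Thm.~\ref{thm:main}. In the second case, parts 2 and 3 give
$e^{-\beta T_t}\dist(z^{(0)},\cS)\le\|z^{(t)}-z^{(\infty)}\|\le Ce^{-\alpha T_t}$.
\end{proof}

The schedules allowed in \cite[Thm.~1]{zb} are summable, and its Lipschitz hypothesis holds under (A) whenever $\cZ$ is compact. The first case therefore contradicts that theorem. For the suggested schedule $\theta_t=t^{-2}$, the same argument with $t_0=1$ shows that the limit is stationary only if $z^{(1)}$ already is.

\begin{cor}[Networks without Added Offsets]\label{cor:models}
Assume {\rm(A)} and {\rm(B)}, and let $\xi=0$. In each case below, Alg.~1 converges R-linearly to a stationary point, from every initial point and for every constant $\theta_t\in(0,1)$.
\begin{enumerate}
\item There is one hidden layer. The width, sample size and inputs are arbitrary, and $(y,\rho)$ lies outside a null set.
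\item The depth is arbitrary, the inputs are linearly independent, and each layer $n\in\cB$ receives a frozen shortcut $S_nx_i$. The tuple $((S_n)_n,y,\rho)$ lies outside a null set.
\item The depth and sample size are arbitrary, and $x_i=(x_i^0,(x_i^n)_{n\in\cB})$. The part $x_i^n$ enters the network only through an identity skip connection to layer $n$. The $x_i^0$ are arbitrary, and $((x_i^n)_{i,\,n\in\cB},y,\rho)$ lies outside a null set.
\end{enumerate}
\end{cor}
\begin{proof}
In the first case $\cB$ is empty. In the other two, regard the shortcut terms as the offsets of the network without these shortcuts. In the third case they are free parameters. In the second, the linear map $(S_n)_n\mapsto(S_nx_i)_{i,n}$ is onto, so the preimage of a null set is null. Apply part 3 of Thm.~\ref{thm:main}.
\end{proof}

The exponent also carries over to piecewise models.

\begin{cor}[Piecewise Models]\label{cor:piece}
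Let $F_a$ be continuous on a fixed finite union of polyhedra and equal to $+\infty$ elsewhere. Suppose that on each polyhedron it agrees with a family of the form in Eq.~\ref{eq:F}. For almost all $a$, Eq.~\ref{eq:kl} holds for $F_a$ with $p=1$ at every point of the domain, where $\sigma$ is the distance from zero to the limiting subdifferential.
\end{cor}
\begin{proof}
A point $z$ of the domain close enough to $\bar z$ lies in one of the polyhedra $P$ that contain $\bar z$. Let $F_a^P$ be the smooth function that agrees with $F_a$ on $P$. Every Fr\'echet subgradient $g$ of $F_a$ at $z$ belongs to $\nabla F_a^P(z)+N_P(z)$. So Thm.~\ref{thm:kl} gives $|F_a(z)-F_a(\bar z)|\le C\|g\|^2$. This inequality passes to limiting subgradients by continuity.
\end{proof}

Cor.~\ref{cor:piece} applies, for almost all labels, to the \emph{unrelaxed} squared loss of a ReLU network with one hidden layer, because each activation pattern defines a polyhedron on which the outputs are bilinear. It also applies to the three-splitting model of \cite{zeng} with ReLU, squared loss and weight decay, for almost all offsets in its bilinear residuals. For those instances it verifies the exponent assumed in the linear rate of \cite{xbx}.

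\section{Conclusion}
The quadratic residuals created by lifting give the Tikhonov regularized objective KL exponent $1/2$ at all stationary points, for almost all labels, offsets and norm bounds. On these instances the BCD algorithm of Zhang and Brand converges globally and R-linearly with a constant relaxation parameter in $(0,1)$. For general schedules bounded away from one, the sum $T_t$ determines both whether the limit is stationary and how fast it is approached. The constants $\alpha$ and $C_0$ come from compactness and are not explicit, and the limit need not be a minimizer. It remains open whether deep networks with neither offsets nor shared weights have a linear rate from almost every initial point.

\end{document}
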